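# Optimal randomization for inference on the proportion of variance explained

Claude

*Autonomous unpublished manuscript*

## Abstract

Perry, Panigrahi, Bien and Witten define a population proportion of variance explained (PVE) for a sample principal component, and give a confidence interval that is valid conditional on that component. To obtain it they first add noise to the data, which degrades the component. We ask whether this sacrifice is necessary, and how small it can be.

It is necessary. Without it, every conditionally valid interval reaches zero with probability at least $1-\alpha$, however strong the signal. For a well-separated component of an $n\times p$ matrix with mean $\Theta$ and unit noise, we then find the best trade-off over all randomizations. If the squared displacement of the singular vectors is limited to a fraction $\varepsilon$ of their squared sampling error, the shortest expected length has order $(\sqrt{np}+1/\varepsilon)/\|\Theta\|_F^2$. Data thinning with any fixed constant pays $\sqrt n/\varepsilon$ in place of $1/\varepsilon$. The optimum is attained by drawing the thinning fraction at random and withholding it. The withheld fraction yields an exact pivot for $\|\Theta\|_F^2$, conditional on the entire thinned matrix.

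*Keywords:* Selective Inference, Principal Component Analysis, Proportion of Variance Explained, Data Thinning, Lower Bounds

## 1 Introduction

Principal component analysis (PCA) summarizes an $n\times p$ matrix $X$ by a few pairs of singular vectors $(u_k,v_k)$. These pairs feed the rest of an analysis, and their number is commonly read off a scree plot (Cattell, 1966). When $X$ is a noisy observation of a mean matrix $\Theta$, one would like to know how much of $\Theta$ a reported pair captures. Perry et al. (2024) measure this by the population proportion of variance explained (PVE),
$$
(u_k^\top\Theta v_k)^2/\|\Theta\|_F^2 .
$$
Because this target depends on the data, they require coverage conditional on $(u_k,v_k)$ and on the selection of the $k$th component.

Their interval does not concern the singular vectors of $X$ itself. They draw fresh noise $E'$ and form the independent folds $X^{(1)}=X+cE'$ and $X^{(2)}=X-c^{-1}E'$. The singular vectors come from the first fold, and the denominator $\|\Theta\|_F^2$ is estimated from the second. They take $c=1$, which doubles the noise variance behind the reported components, and they leave the best choice of $c$ open.

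In this paper, we ask a broader question. *Among all ways of perturbing the singular vectors, how much accuracy must be given up to obtain a conditionally valid interval of a given length?*

Our work draws on two lines of research. The first is exact conditional inference on $u_k^\top\Theta v_k$, due to Choi et al. (2017) and extended to selected components by Perry et al. (2024). We use their pivot for the numerator unchanged.

The second is randomized selective inference. Conditioning can leave little information (Fithian et al., 2014) and can make expected lengths infinite (Kivaranovic and Leeb, 2021). Adding noise restores information (Tian and Taylor, 2018). The Gaussian split above is studied by Rasines and Young (2023), Leiner et al. (2025) and Neufeld et al. (2024). These works analyze prescribed randomizations. We know of no earlier lower bound for the PVE, and of no earlier use of a random thinning fraction as the test statistic.

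We make four contributions, stated here for $n\ge p$ and unit noise variance.

1. We show that no informative lower confidence limit for the PVE of the unperturbed singular vectors is conditionally valid.
2. We prove a finite-sample lower bound that applies to every randomization, and a stronger one for thinning with a fixed constant.
3. We introduce thinning with a random, withheld fraction. It gives an exact conditional interval for $\|\Theta\|_F^2$. This interval can be asymptotically as short as the usual unconditional interval from the full data, even while the fraction of information removed from PCA tends to zero.
4. We show that this method attains the best possible trade-off, up to constants, for a well-separated component.

To illustrate, consider a well-separated first component, with $p$ fixed and $\|\Theta\|_F^2$ a large multiple of $n$. Under thinning with a deterministic $c$, an interval of length $O(n^{-1/2})$ requires giving up a non-vanishing amount of the PVE. With a random fraction, giving up an amount of order $n^{-1/2}$ suffices, and no procedure can give up less.

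Section 2 defines the class of procedures and derives the relevant conditional law. Section 3 contains the lower bounds, Section 4 the new interval, and Section 5 the optimal trade-off. Section 6 is a discussion. All proofs are in the Appendix.

## 2 Preliminaries for randomized inference on the PVE

### 2.1 The model and the estimand

We observe
$$
X=\Theta+E,\qquad E_{ij}\overset{\text{iid}}{\sim}N(0,1),\tag{2.1}
$$
where $\Theta\in\mathbb R^{n\times p}$ is arbitrary and $n\ge p\ge2$. A known noise variance can be reduced to one by rescaling. We write
$$
N=np,\qquad \tau=\|\Theta\|_F^2 ,
$$
and use $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the trace inner product.

A *component* is a matrix $Z=uv^\top$ with $u$ and $v$ unit vectors. Its population PVE is
$$
\mathrm{PVE}(Z,\Theta)=\langle Z,\Theta\rangle^2/\|\Theta\|_F^2,
$$
with the value zero at $\Theta=0$. We compare components by the sine of the angle between them,
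$$
d(Z,Z')=\bigl(1-\langle Z,Z'\rangle^2\bigr)^{1/2},
$$
which satisfies the triangle inequality.

For a matrix $A$, let $s_1(A)\ge\dots\ge s_p(A)$ be its singular values and $Z_k(A)$ the component formed by its $k$th singular vectors. With $s_0=\infty$ and $s_{p+1}=0$, let
$$
\mathrm{gap}_k(A)=\min\{s_{k-1}(A)-s_k(A),\ s_k(A)-s_{k+1}(A)\}.
$$

### 2.2 Procedures and their cost

**Definition 2.1.** A *procedure* is a measurable function of $X$ and of independent auxiliary randomness. It returns a component $Z$, the indicator of a selection event $\mathcal S$ of positive probability, and a closed, possibly empty, interval $I\subseteq[0,1]$. It is *valid* if, for every $\Theta$,
$$
\Pr\nolimits_\Theta\bigl(\mathrm{PVE}(Z,\Theta)\in I\mid Z,\mathcal S\bigr)\ge1-\alpha\quad\text{almost surely.}\tag{2.2}
$$
It is *without selection* if $\mathcal S$ always occurs.

Condition (2.2) is the guarantee of Perry et al. (2024), where $\mathcal S$ is the event that an elbow rule retains at least $k$ components. For $k=1$ that event always occurs.

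We call a procedure a *fixed thinning* if $Z=Z_k(X+cE')$ for a deterministic $c>0$, and $\mathcal S$ is determined by $X+cE'$. Here $E'$ is an independent copy of $E$. The interval may use $X$ and $E'$ in any way.

The displacement caused by a procedure is
$$
D=d\bigl(Z,Z_k(X)\bigr)^2 .
$$
A procedure could be tailored to one orientation of the mean, so we average over orientations. Given $\Theta_0\ne0$, let $\overline{\Pr}$ and $\overline{\mathbb E}$ refer to (2.1) with $\Theta=O_1\Theta_0O_2$, for independent Haar orthogonal matrices $O_1$ and $O_2$. For an orthogonally equivariant procedure, this averaging changes nothing. We define
$$
\mathrm{cost}=\frac{\tau}{n}\,\overline{\mathbb E}D .\tag{2.3}
$$
For a well-separated component, $n/\tau$ is the order of the sampling error $d(Z_k(X),Z_k(\Theta))^2$. The cost thus measures added error in units of the error already present, and plays the role of $c^2$. Proposition 5.2 relates it to the PVE that is lost.

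### 2.3 The conditional law given the component

For $Z=uv^\top$, let $H_u=I_n-2uu^\top$ and $H_v=I_p-2vv^\top$, and define
$$
\Pi_ZA=\tfrac12(A-H_uAH_v)=uu^\top A(I_p-vv^\top)+(I_n-uu^\top)Avv^\top .\tag{2.4}
$$
This map extracts the two off-diagonal blocks of $A$ in bases that begin with $u$ and $v$.

**Lemma 2.2.** *The map $\Pi_Z$ is an orthogonal projection of rank $n+p-2$, and $\Pi_ZZ=0$. For every matrix $A$, we have $\Pi_{Z_k(A)}A=0$ and*
$$
\|\Pi_ZA-\Pi_{Z'}A\|_F\le\sqrt8\,\|A\|\,d(Z,Z').\tag{2.5}
$$

Our lower bounds use alternatives to $\Theta$ that are chosen after $Z$ is seen. The next result permits this.

**Proposition 2.3 (The conditional family).** *For a valid procedure, let $\nu_z^0$ be the conditional law of $(X,I)$ given $Z=z$ and $\mathcal S$ when $\Theta=0$. Define probability measures by*
$$
d\nu_z^\Theta\propto e^{\langle\Theta,x\rangle}\,d\nu_z^0 .
$$
*Then $\nu_z^\Theta$ is a version of the same conditional law under $\Theta$. Outside a single null set of $z$,*
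$$
\nu_z^\Theta\{\mathrm{PVE}(z,\Theta)\in I\}\ge1-\alpha\quad\text{for all }\Theta\ne0\text{ simultaneously.}
$$

## 3 Limits on conditional inference

The results in this section hold for all $n\ge p\ge 2$ and all $k$, with no condition on rank or separation.

### 3.1 Unperturbed singular vectors

**Theorem 3.1 (Perturbation is necessary).** *If a valid procedure reports $Z=Z_k(X)$, then for every $\Theta$,*
$$
\Pr\nolimits_\Theta(0\in I\mid Z,\mathcal S)\ge1-\alpha\quad\text{almost surely.}
$$

Conditioning on $Z_k(X)=z$ forces $\Pi_zX=0$, so the conditional law does not depend on $\Pi_z\Theta$. Yet $\|\Pi_z\Theta\|_F^2$ is part of the denominator of the PVE. This is a failure of identification, in the spirit of Gleser and Hwang (1987). The test of Perry et al. (2024) can still show that the PVE is nonzero, because that test involves only the numerator.

### 3.2 Thinning with a fixed constant

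Under fixed thinning, all conditional information on $\Pi_Z\Theta$ comes from the second fold, whose noise variance is $1+c^{-2}$.

**Theorem 3.2 (Fixed thinning).** *Consider a valid fixed thinning, any $\Theta\neq0$, and $t\in(0,1]$. Conditional on $Z$ and $\mathcal S$, with probability at least $1-2\alpha-t/2$, the interval $I$ contains both*
$$
\frac{\langle Z,\Theta\rangle^2}{\tau}\qquad\text{and}\qquad\frac{\langle Z,\Theta\rangle^2}{\tau+t(1+c^{-2})\sqrt{n+p-3}} .
$$

### 3.3 Arbitrary randomization

**Theorem 3.3 (Any randomization).** *Consider a valid procedure without selection, any $\Theta_0\ne0$, and $h\in(0,1)$. With $\overline{\Pr}$-probability at least*
$$
1-2\alpha-2\Bigl(h\,\|\Theta_0\|\;\overline{\mathbb E}\bigl[\|X\|\,D\bigr]\Bigr)^{1/2},
$$
*the interval $I$ contains both*
$$
\frac{\langle Z,\Theta\rangle^2}{\tau}\qquad\text{and}\qquad\frac{\langle Z,\Theta\rangle^2}{\tau-h(2-h)\|\Pi_Z\Theta\|_F^2}.
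$$

Thus a procedure that barely moves the singular vectors cannot rule out that they are more accurate than they really are.

The difficulty in the proof is that the randomization is arbitrary. An outcome that is rare under $\Theta$ might dominate the conditional law under the alternative. We avoid this by *shrinking* $\Pi_Z\Theta$. In that direction, the reflection in (2.4) bounds the normalizing constant of the likelihood ratio for every randomization at once.

**Remark 3.4.** A valid procedure with selection becomes a valid procedure without selection if we report $[0,1]$ outside $\mathcal S$. So the conclusion of Theorem 3.3 holds on $\mathcal S$, once $\overline{\Pr}(\mathcal S^c)$ is subtracted from the probability.

## 4 Conducting inference with a random thinning fraction

Fix $a\ge2$. Draw $\lambda\sim\mathrm{Beta}(a,2)$ independently of $X$ and $E'$, and set
$$
W=\lambda X+\sqrt{\lambda(1-\lambda)}\,E'.\tag{4.1}
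$$
Given $\lambda$, the entries of $W$ are independent $N(\lambda\Theta_{ij},\lambda)$. This is the usual thinned fold containing a fraction $\lambda$ of the information (Neufeld et al., 2024). It has the same singular vectors as $X+cE'$ with $c^2=(1-\lambda)/\lambda$. Direct integration gives
$$
\mathbb E\,c^2=\frac2{a-1},\qquad\mathbb E(1-\lambda)=\frac2{a+2},\qquad\mathbb E\frac1{1-\lambda}=a+1.\tag{4.2}
$$
The analyst reports $Z=Z_k(W)$ and may use any selection event $\mathcal S$ determined by $W$. The value of $\lambda$ is withheld until the inference stage.

### 4.1 An exact interval for the denominator

Let $w=\|W\|_F^2$. For $\tau'\in\mathbb R$, define
$$
g(t;\tau')=t^{a-1-N/2}(1-t)\exp\Bigl(-\frac{w}{2t}-\frac{\tau't}{2}\Bigr),
\qquad
\mathbb Q_{\tau'}=\frac{\int_\lambda^1g(t;\tau')\,dt}{\int_0^1g(t;\tau')\,dt},\tag{4.3}
$$
and
$$
J^{\rm den}=\{\tau'\in\mathbb R:\ \alpha_2/2\le\mathbb Q_{\tau'}\le1-\alpha_2/2\}.
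$$

**Proposition 4.1 (The conditional density of $\lambda$).** *For every $\Theta$, the density of $\lambda$ given $W$ is proportional to $g(\cdot\,;\tau)$ on $(0,1)$. Consequently, $J^{\rm den}$ is a compact interval and*
$$
\Pr\nolimits_\Theta(\tau\in J^{\rm den}\mid W)=1-\alpha_2 .
$$

The calculation is familiar from normal variance-mean mixtures (Barndorff-Nielsen et al., 1982). What matters here is that $\Theta$ enters only through $\tau$, so there is no nuisance parameter. The second fold is not used at all.

**Proposition 4.2 (Length).** *Along any sequence of problems with $N\to\infty$, $a\to\infty$ and $a/\sqrt{N+\tau}\to0$,*
$$
\frac{|J^{\rm den}|}{2z_{1-\alpha_2/2}\sqrt{2N+4\tau}}\to1\quad\text{in probability,}
$$
*where $z_{1-\alpha_2/2}$ is the standard normal quantile.*

Here $\sqrt{2N+4\tau}$ is the standard deviation of $\|X\|_F^2$. So $J^{\rm den}$ matches the usual unconditional interval from the full data, although $\lambda\to1$. By comparison, the statistic $\|X^{(2)}\|_F^2$ used by Perry et al. (2024) has standard deviation
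$$
\bigl\{2N(1+c^{-2})^2+4\tau(1+c^{-2})\bigr\}^{1/2},
$$
which is larger by an unbounded factor as $c\to0$.

### 4.2 A confidence interval for the PVE

Let $\delta=\langle Z,\Theta\rangle$ and $s_j=s_j(W)$. Condition on $\lambda$, all singular vectors of $W$, the values $s_j$ for $j\ne k$, and $\mathcal S$. By Choi et al. (2017) and Perry et al. (2024, Section 2.3), the density of $s_k$ is then proportional to
$$
\exp\Bigl(-\frac{t^2}{2\lambda}+\delta t\Bigr)\,t^{n-p}\prod_{j\ne k}|t^2-s_j^2|.\tag{4.4}
$$
Its support is the set of $t\in(s_{k+1},s_{k-1})$ for which $W+(t-s_k)Z$ is selected.

Let $J^{\rm num}$ be the equal-tailed $1-\alpha_1$ interval for $\delta$, obtained from (4.4) just as $J^{\rm den}$ was obtained from $g$. We report
$$
I=\text{closure of }\bigl\{\min(1,\delta'^2/\tau'):\ \delta'\in J^{\rm num},\ \tau'\in J^{\rm den},\ \tau'>0\bigr\}.\tag{4.5}
$$
Computing $I$ requires only one-dimensional integration and root finding. We call this procedure *random thinning*.

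**Theorem 4.3 (Selective coverage).** *If $\alpha_1+\alpha_2=\alpha$, then random thinning is valid for every $k$, every $a\ge2$, and every selection event determined by $W$.*

**Remark 4.4.** The guarantee is exactly (2.2). It averages over $\lambda$, so the selection must not use $\lambda$. Requiring coverage conditional on $\lambda$ as well would bring back the bound of Theorem 3.2.

## 5 The optimal trade-off

Fix $\alpha\in(0,1/2)$ and constants $M,L\ge1$. We consider mean matrices $\Theta_0$ for which $\tau=\|\Theta_0\|_F^2$ satisfies
$$
\mathrm{gap}_k(\Theta_0)\ge\sqrt\tau/M,\qquad Kn\le\tau\le Lnp.\tag{5.1}
$$
The first condition says that the $k$th component is separated from its neighbors and carries a fixed share of the signal. The second says that the signal dominates the noise in operator norm, while its total energy is at most a multiple of the noise energy.

Length and cost are evaluated under (5.1). Validity is still required at every $\Theta$. All procedures in this section are without selection.

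**Theorem 5.1 (The optimal trade-off).** *There are constants $K=K(\alpha,M)$, $C=C(\alpha,M,L)$ and $n_0=n_0(\alpha,M,L)$ such that the following hold under (5.1), whenever $n\ge n_0$ and $1/n\le\varepsilon\le1$.*

*(i) Every valid procedure with cost at most $\varepsilon$ has*
$$
\overline{\mathbb E}|I|\ \ge\ \frac1C\cdot\frac{\sqrt{np}+1/\varepsilon}{\tau}.
$$

*(ii) Random thinning with $\alpha_1=\alpha_2=\alpha/2$ and $a=\sqrt{np}+3000M^2/\varepsilon$ has cost at most $\varepsilon$ and*
$$
\overline{\mathbb E}|I|\ \le\ C\cdot\frac{\sqrt{np}+1/\varepsilon}{\tau}.
$$

*(iii) Every valid fixed thinning with cost at most $\varepsilon$ has*
$$
\overline{\mathbb E}|I|\ \ge\ \frac1C\min\Bigl\{1,\ \frac{\sqrt{np}+\sqrt n/\varepsilon}{\tau}\Bigr\}.
$$

The term $\sqrt{np}/\tau$ is a floor, present even if only unconditional coverage is required. The term involving $\varepsilon$ is the price of conditioning.

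Random thinning reaches the floor at a cost of order $(np)^{-1/2}$. Whenever the floor tends to zero, fixed thinning needs a cost of order at least $p^{-1/2}$ to reach it, which is larger by a factor of $\sqrt n$.

For the first component, the cost can be expressed in units of the PVE itself. Define
$$
\mathrm{loss}=\overline{\mathbb E}\bigl[\mathrm{PVE}(Z_1(X),\Theta)-\mathrm{PVE}(Z,\Theta)\bigr].
$$

**Proposition 5.2 (Displacement and lost PVE).** *Let $k=1$, and assume (5.1) with $K\ge576M^2$. Every procedure satisfies*
$$
\frac{\overline{\mathbb E}D}{16M^2}-2e^{-n/2}\ \le\ \mathrm{loss}\ \le\ 2\,\overline{\mathbb E}D .
$$

**Corollary 5.3.** *In Theorem 5.1, let $k=1$, $\tau\le Ln$ and $1/n\le\varepsilon\le(32M^2L)^{-1}$. Among valid procedures with loss at most $\varepsilon$, the least expected length has order*
$$
\sqrt{\frac pn}+\frac1{n\varepsilon}.
$$
*Among valid fixed thinnings with loss at most $\varepsilon$, it has order at least $\min\{1,(\sqrt n\,\varepsilon)^{-1}\}$.*

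## 6 Discussion

Conditioning on a pair of sample singular vectors removes all information about $n+p-2$ coordinates of the mean. The PVE depends on these coordinates only through their sum of squares. Fixed thinning restores a little information about each coordinate separately, which is an inefficient way to learn that sum. A random fraction carries information about the squared norm directly. In this sense, the answer to how the thinning constant should be chosen is that it should be chosen at random.

Proposition 4.1 uses nothing about singular vectors. It applies to the squared norm of any Gaussian mean, after any analysis of the thinned data.

Several questions remain. Theorem 5.1 determines rates, and we have neither optimized its constants nor studied the method numerically. Validity and the bounds of Section 3 hold without (5.1), but we have not matched the upper and lower bounds for weak or nearly tied components, or for costs below $1/n$. Finally, like Perry et al. (2024), we assume Gaussian noise with known variance.

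## Appendix A: Proofs

### A.1 Two standard bounds

A standard Gaussian matrix satisfies $\Pr(\|E\|>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$ for $t\ge0$ (Davidson and Szarek, 2001, Theorem II.13). Hence
$$
\Pr(\|E\|>3\sqrt n)\le e^{-n/2},\qquad\mathbb E(\|E\|-3\sqrt n)_+\le e^{-n/2},\qquad\mathbb E\|E\|^2\le10n.\tag{A.1}
$$

For any $n\times p$ matrices $A$ and $B$,
$$
\mathrm{gap}_k(A+B)\ge\mathrm{gap}_k(A)-2\|B\|,\qquad d\bigl(Z_k(A+B),Z_k(A)\bigr)\le\frac{4\|B\|}{\mathrm{gap}_k(A)}.\tag{A.2}
$$
The first inequality follows from Weyl's inequality.

For the second, we use Corollary 1 of Yu et al. (2015). It bounds the sine of the angle $\phi$ between the $k$th eigenvectors of two symmetric matrices by twice the norm of their difference, divided by the $k$th eigengap of the first. Apply it to the symmetric dilations of $A$ and $A+B$, with eigenvectors $(u,v)/\sqrt2$ and $(u',v')/\sqrt2$, to get $\sin\phi\le2\|B\|/\mathrm{gap}_k(A)$. Put $x=u^\top u'$ and $y=v^\top v'$, with the joint sign chosen so that $\cos\phi=(x+y)/2\ge0$. Then
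$$
d^2=1-x^2y^2\le2(1-xy)\le2(2-x-y)=4(1-\cos\phi)\le4\sin^2\phi .
$$

### A.2 Proofs of Section 2 results

**Proof of Lemma 2.2.** All claims except (2.5) follow from the block form in (2.4). We have
$$
\|H_u-H_{u'}\|_F=\sqrt8\,\sin\angle(u,u')\le\sqrt8\,d(Z,Z'),
$$
and likewise for $v$. Therefore
$$
2\|\Pi_ZA-\Pi_{Z'}A\|_F\le\|(H_u-H_{u'})AH_v\|_F+\|H_{u'}A(H_v-H_{v'})\|_F\le2\sqrt8\,\|A\|\,d(Z,Z').\qquad\square
$$

**Proof of Proposition 2.3.** The joint law of $X$ and the auxiliary randomness under $\Theta$ has density proportional to $e^{\langle\Theta,X\rangle}$ with respect to its law under $0$. So null sets do not depend on $\Theta$, and Bayes' formula gives the first claim.

Outside one null set of $z$, two things hold. First, $\int e^{j\|x\|_F}d\nu_z^0<\infty$ for every integer $j$. Second, the coverage inequality holds for every $\Theta$ with rational entries.

Fix such a $z$ and any $\Theta\ne0$, and take rational $\Theta_j\to\Theta$. Then $\mathrm{PVE}(z,\Theta_j)\to\mathrm{PVE}(z,\Theta)$. Since $I$ is closed,
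$$
\limsup_j\mathbf 1\{\mathrm{PVE}(z,\Theta_j)\in I\}\le\mathbf 1\{\mathrm{PVE}(z,\Theta)\in I\}.
$$
The densities $d\nu_z^{\Theta_j}/d\nu_z^0$ converge pointwise and are dominated by an integrable function. The reverse Fatou lemma gives coverage at $\Theta$. $\square$

### A.3 Proofs of Section 3 results

**Proof of Theorem 3.1.** For almost every $z$, the measure $\nu_z^0$ is carried by $\{\Pi_zx=0\}$. Take $A\ne0$ in the range of $\Pi_z$. Then $\langle A,x\rangle=0$ almost surely, so $\nu_z^{\Theta+jA}=\nu_z^\Theta$ for every $j$.

Since $\langle z,A\rangle=0$, the numbers $t_j=\mathrm{PVE}(z,\Theta+jA)$ tend to zero. Proposition 2.3 gives $\nu_z^\Theta\{t_j\in I\}\ge1-\alpha$ for all large $j$. As $I$ is closed, the reverse Fatou lemma gives $\nu_z^\Theta\{0\in I\}\ge1-\alpha$. $\square$

**Proof of Theorem 3.2.** We apply the usual mixture argument (Ingster and Suslina, 2003) within the conditional family.

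Let $\sigma_c^2=1+c^{-2}$ and $q=n+p-3$. The fold $X^{(2)}$ has independent $N(\Theta_{ij},\sigma_c^2)$ entries and is independent of $X^{(1)}$, hence of $Z$ and $\mathcal S$. Since $X=(X^{(1)}+c^2X^{(2)})/(1+c^2)$ and $\Pi_ZX^{(1)}=0$,
$$
\Pi_ZX=\sigma_c^{-2}\,\Pi_ZX^{(2)} .
$$

Given $z$, choose orthonormal $A_1,\dots,A_q$ in the range of $\Pi_z$, all orthogonal to $\Theta$. Under $\nu_z^\Theta$, the variables $g_i=\sigma_c\langle A_i,X\rangle$ are independent standard normals. Put $\beta^2=t/\sqrt q$, and for $\xi\in\{-1,1\}^q$ let
$$
\Theta_\xi=\Theta+\beta\sigma_c\sum_i\xi_iA_i .
$$
For every $\xi$, $\mathrm{PVE}(z,\Theta_\xi)$ equals the second value in the theorem. By Proposition 2.3, the uniform mixture of the measures $\nu_z^{\Theta_\xi}$ covers this value with probability at least $1-\alpha$.

The mixture has density $\prod_ie^{-\beta^2/2}\cosh(\beta g_i)$ with respect to $\nu_z^\Theta$. The second moment of this density is
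$$
\cosh(\beta^2)^q\le e^{t^2/2}\le1+t^2 .
$$
So the total variation distance is at most $t/2$, and $\nu_z^\Theta$ covers the second value with probability at least $1-\alpha-t/2$. It covers the first with probability at least $1-\alpha$. $\square$

**Proof of Theorem 3.3.** Let $\Theta'=\Theta-h\Pi_Z\Theta$, which is nonzero because $h<1$. The two values in the theorem are $\mathrm{PVE}(Z,\Theta)$ and $\mathrm{PVE}(Z,\Theta')$. By Proposition 2.3, both lie in $I$ with probability at least
$$
1-2\alpha-\overline{\mathbb E}\,\mathrm{TV}(\nu_Z^\Theta,\nu_Z^{\Theta'}).
$$

Put $T=\langle\Pi_Z\Theta,X\rangle=\langle\Theta,\Pi_ZX\rangle$. The density of $\nu_Z^{\Theta'}$ with respect to $\nu_Z^\Theta$ is $e^{-hT}/\,\overline{\mathbb E}[e^{-hT}\mid\Theta,Z]$. Jensen's inequality gives
$$
\overline{\mathbb E}\,\mathrm{KL}(\nu_Z^\Theta\,\|\,\nu_Z^{\Theta'})\le h\,\overline{\mathbb E}T+\log\overline{\mathbb E}e^{-hT}.\tag{A.3}
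$$

We begin with the exponential moment. For a fixed matrix $A$, let $G(A)=\overline{\mathbb E}e^{\langle\Theta,A\rangle}$. The function $G$ is convex and is invariant under left and right orthogonal multiplication.

Given $X$, the matrix $\Theta$ is independent of $Z$. Since $\|\Theta\|_F$ is constant, its posterior density with respect to the prior is $e^{\langle\Theta,X\rangle}/G(X)$. Hence, with $Z=uv^\top$,
$$
\overline{\mathbb E}[e^{-hT}\mid X,Z]=\frac{G(X-h\Pi_ZX)}{G(X)}=\frac{G\bigl((1-\tfrac h2)X+\tfrac h2H_uXH_v\bigr)}{G(X)}\le1 .
$$
The last step uses convexity and invariance, as in the pinching inequality (Bhatia, 1997). So the logarithm in (A.3) is at most zero.

We turn to the mean. Let $\widehat\Theta=\overline{\mathbb E}[\Theta\mid X]$ and $Z_0=Z_k(X)=u_0v_0^\top$. The isometry $A\mapsto H_{u_0}AH_{v_0}$ preserves the prior and fixes $X$, so it preserves the posterior. It therefore fixes $\widehat\Theta$, which means that $\Pi_{Z_0}\widehat\Theta=0$.

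Also $\Pi_{Z_0}X=0$ and $\|\widehat\Theta\|\le\|\Theta_0\|$. Two applications of (2.5) give
$$
\overline{\mathbb E}[T\mid X,Z]=\langle\Pi_Z\widehat\Theta,\Pi_ZX\rangle\le8\,\|\Theta_0\|\,\|X\|\,D .
$$
By (A.3) and the inequalities of Pinsker and Jensen, the expected total variation distance is at most $2(h\|\Theta_0\|\,\overline{\mathbb E}[\|X\|D])^{1/2}$. $\square$

### A.4 Proofs of Section 4 results

Both pivots come from a family with density proportional to $e^{\mu t-\psi(t)}\mathbf 1_A(t)$, integrable for every real $\mu$. Almost surely, the observed value $t_0$ has mass on both sides of it. The probability of $[t_0,\infty)$ then increases continuously and strictly from $0$ to $1$ as $\mu$ increases. At the true $\mu$, this tail probability is uniformly distributed. So the equal-tailed confidence set is a compact interval with exact coverage.

**Proof of Proposition 4.1.** The joint density of $(\lambda,W)$ is proportional to
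$$
\lambda^{a-1}(1-\lambda)\,\lambda^{-N/2}\exp\Bigl(-\frac{\|W-\lambda\Theta\|_F^2}{2\lambda}\Bigr)=e^{\langle W,\Theta\rangle}\,g(\lambda;\tau).
$$
The factor $e^{\langle W,\Theta\rangle}$ does not involve $\lambda$. The conditional family has the form above, with $\mu=-\tau/2$. $\square$

For later use, this family has
$$
\psi(t)=\Bigl(\frac N2-a+1\Bigr)\log t+\frac w{2t}-\log(1-t),
\qquad
\psi''(t)=\frac{a-1-N/2}{t^2}+\frac w{t^3}+\frac1{(1-t)^2}.\tag{A.4}
$$
In particular, $\psi$ is convex on $(0,1)$ whenever $w\ge N/2$. Given $\lambda$, the variable $w/\lambda$ is noncentral $\chi^2_N$ with noncentrality $\lambda\tau$, so
$$
\mathbb E\Bigl[\frac w{\lambda^2}\Bigm|\lambda\Bigr]=\tau+\frac N\lambda,\qquad\mathrm{Var}\Bigl(\frac w{\lambda^2}\Bigm|\lambda\Bigr)=\frac{2N}{\lambda^2}+\frac{4\tau}\lambda.\tag{A.5}
$$

**Proof of Proposition 4.2.** Let $m=N/2+\tau$. By (4.2) and (A.5), in probability,
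$$
\lambda\to1,\qquad(1-\lambda)\sqrt m\to\infty,\qquad w/(N+\tau)\to1 .
$$
By passing to subsequences, we may assume that these limits hold almost surely. Define
$$
\varphi(s)=\psi(\lambda+s/\sqrt m)-\psi(\lambda)-s\,\psi'(\lambda)/\sqrt m,
$$
with the value $+\infty$ when $\lambda+s/\sqrt m\notin(0,1)$. By (A.4), $\varphi$ is eventually convex, and $\varphi''\to1$ locally uniformly. Hence $\varphi(s)\to s^2/2$ locally uniformly.

Fix $x\in\mathbb R$. By convexity, eventually $\varphi(s)\ge(|x|+1)|s|$ for all $|s|\ge2|x|+3$. By dominated convergence, the upper tail probability at $\mu=\psi'(\lambda)+x\sqrt m$ satisfies
$$
\frac{\int_0^\infty e^{xs-\varphi(s)}ds}{\int_{-\infty}^\infty e^{xs-\varphi(s)}ds}\to\Phi(x),
$$
where $\Phi$ is the standard normal distribution function.

By monotonicity in $\mu$, the interval for $\mu$ has endpoints $\psi'(\lambda)\pm(z_{1-\alpha_2/2}+o(1))\sqrt m$. Finally, $\tau=-2\mu$ and $2\sqrt m=\sqrt{2N+4\tau}$. $\square$

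**Proof of Theorem 4.3.** The component $Z$ and the event $\mathcal S$ are determined by $W$. So Proposition 4.1 gives $\Pr(\tau\in J^{\rm den}\mid Z,\mathcal S)=1-\alpha_2$.

The conditioning in (4.4) includes $Z$ and $\mathcal S$. Averaging over the other conditioning variables, including $\lambda$, gives $\Pr(\delta\in J^{\rm num}\mid Z,\mathcal S)=1-\alpha_1$.

If both intervals cover and $\tau>0$, then $\delta^2/\tau\in I$. If both cover and $\Theta=0$, then $0$ is almost surely interior to $J^{\rm den}$, and taking $\delta'=0$ shows that $0\in I$. A union bound gives (2.2). $\square$

### A.5 Proofs of Section 5 results

Throughout, $K$ is large in terms of $\alpha$ and $M$ only, with $K\ge1000M^2$. Then $n$ is large in terms of $\alpha$, $M$ and $L$. The constant $C$ may change from line to line.

#### A good event for the lower bounds

Consider a procedure with cost at most $\varepsilon\le1$. Let $\eta=(1-2\alpha)/10$ and $Z_*=Z_k(\Theta)=u_*v_*^\top$, and define
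$$
\mathcal G=\Bigl\{\|X-\Theta\|\le3\sqrt n,\quad D\le\frac{\varepsilon n}{\eta\tau}\Bigr\}.
$$
By (A.1) and Markov's inequality, $\overline{\Pr}(\mathcal G^c)\le2\eta$. With $C_1=12M+\eta^{-1/2}$, the following hold on $\mathcal G$:
$$
\|X\|\le2\sqrt\tau,\qquad d(Z,Z_*)\le C_1\sqrt{n/\tau},\qquad|\langle Z,\Theta\rangle|\ge\frac{\sqrt\tau}{2M}.\tag{A.6}
$$
The second bound follows from (A.2). For the third, use $\langle Z_*,\Theta\rangle=s_k(\Theta)\ge\sqrt\tau/M$ together with
$$
\min_\pm\|Z\pm Z_*\|_F\le\sqrt2\,d(Z,Z_*)\le C_1\sqrt{2/K}.
$$
In particular, $\mathrm{PVE}(Z,\Theta)\ge1/(4M^2)$ on $\mathcal G$.

#### Proof of Theorem 5.1(i)

*Step 1: the term $\sqrt N/\tau$.* Let $q=(n-1)(p-1)$, so that $q\ge N/4$ and $q\ge n/2$. Put
$$
\beta^2=\eta/\sqrt q,\qquad\rho=\beta^2q/\tau\le1 .
$$
With $E''$ another standard Gaussian matrix, define
$$
\xi=\beta\,(I_n-u_*u_*^\top)E''(I_p-v_*v_*^\top).
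$$
Let $Q$ be the joint law when the data are $X=\Theta+\xi+E$. For the variables $(\Theta,X,Z,I)$, the Kullback–Leibler divergence of $Q$ from $\overline{\Pr}$ is
$$
\frac q2\{\beta^2-\log(1+\beta^2)\}\le\eta^2/4 .
$$
So their total variation distance is at most $\eta$, and $Q(\mathcal G^c)\le3\eta$.

Under $Q$, and given $(\Theta,X,Z)$ with $Z=uv^\top$, the variable $\langle Z,\xi\rangle$ is normal with variance at most $\beta^2$. Its mean is
$$
\frac{\beta^2}{1+\beta^2}\,u^\top(I_n-u_*u_*^\top)(X-\Theta)(I_p-v_*v_*^\top)v .
$$
On $\mathcal G$, the absolute value of this mean is at most
$$
3\sqrt n\,\beta^2\,d(Z,Z_*)^2\le6C_1^2\rho\sqrt n\le\frac{\rho\sqrt\tau}{64M}.
$$
Since $\tau\le4Lq$, we have $\beta/(\rho\sqrt\tau)=\sqrt{\tau/\eta}\;q^{-3/4}\to0$. So the standard deviation of $\langle Z,\xi\rangle$ is $o(\rho\sqrt\tau)$.

Similarly, $\langle\Theta,\xi\rangle$ is centered with standard deviation at most $\beta\sqrt\tau=o(\rho\tau)$. Also $\|\xi\|_F^2/(\rho\tau)$ is distributed as $\chi^2_q/q$, which tends to one.

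Thus, with $Q$-probability at least $1-4\eta$, the event $\mathcal G$ holds together with
$$
|\langle Z,\xi\rangle|\le\frac\rho{16}|\langle Z,\Theta\rangle|,\qquad\|\Theta+\xi\|_F^2\ge\tau\Bigl(1+\frac\rho2\Bigr).
$$
These bounds imply $\mathrm{PVE}(Z,\Theta+\xi)\le(1-\rho/6)\,\mathrm{PVE}(Z,\Theta)$.

Now consider the event that $\mathcal G$ holds and $I$ contains a point no larger than $(1-\rho/6)\,\mathrm{PVE}(Z,\Theta)$. By coverage at $\Theta+\xi$, it has $Q$-probability at least $1-\alpha-4\eta$. It depends only on $(\Theta,X,Z,I)$, so its $\overline{\Pr}$-probability is at least $1-\alpha-5\eta$.

Intersecting with coverage at $\Theta$, we get $|I|\ge\rho/(24M^2)$ with probability at least $5\eta$. Hence $\overline{\mathbb E}|I|\ge\sqrt N/(C\tau)$. This step used only unconditional coverage.

*Step 2: the term $1/(\varepsilon\tau)$.* By Step 1, we may assume that $\varepsilon\le N^{-1/2}$. Using (A.1), $D\le1$, $\varepsilon n\ge1$ and $\tau\le Ln^2$,
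$$
\|\Theta_0\|\,\overline{\mathbb E}[\|X\|D]\le\sqrt\tau\,\bigl(2\sqrt\tau\,\overline{\mathbb E}D+e^{-n/2}\bigr)\le3\varepsilon n .
$$
Take $h=\eta^2/(12\varepsilon n)<1$. The conclusion of Theorem 3.3 then holds with probability at least $9\eta$.

Since $\Pi_Z\Theta=\Pi_ZX-\Pi_ZE$, Lemma 2.2 gives
$$
\|\Pi_Z\Theta\|_F\ge\|\Pi_{Z_*}E\|_F-\sqrt8\,\|E\|\,d(Z,Z_*)-\sqrt8\,\|X\|\sqrt D .
$$
The square of the first term is $\chi^2_{n+p-2}$, so that term is at least $\frac34\sqrt n$ with probability at least $1-\eta$. On $\mathcal G$, the other two terms are at most $3\sqrt8\,C_1\sqrt{n/K}$ and $2\sqrt{8\varepsilon n/\eta}$. Each is at most $\sqrt n/8$.

So, with probability at least $6\eta$, the conclusion of Theorem 3.3 holds together with $\mathcal G$ and $\|\Pi_Z\Theta\|_F^2\ge n/4$. On that event,
$$
|I|\ge\mathrm{PVE}(Z,\Theta)\,\frac{h\|\Pi_Z\Theta\|_F^2}{\tau}\ge\frac{\eta^2}{192M^2\,\varepsilon\tau}.\qquad\square
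$$

#### Proof of Theorem 5.1(ii)

We need a bound on the width of an equal-tailed interval.

**Lemma A.1.** *Consider the family with density proportional to $e^{\mu t-\psi(t)}\mathbf 1_A(t)$, where $\psi$ is convex and twice differentiable on an interval containing $A$. Suppose that $[t_0-b,t_0+b]\subseteq A$, and that $\psi''\le2/b^2$ there. Then the equal-tailed $1-\alpha'$ interval at the observation $t_0$ lies within $\ell/b$ of $\psi'(t_0)$, where $\ell=\log(1+2e/\alpha')$.*

*Proof.* Let $\mu=\psi'(t_0)-x/b$ with $x>\ell$, and scale the density to equal one at $t_0$. By convexity, the mass to the right of $t_0$ is at most $b/x$. The mass to the left is at least
$$
\int_0^be^{xs/b-s^2/b^2}\,ds\ge\frac{b(e^x-1)}{ex}.
$$
The upper tail probability is therefore at most $e/(e^x-1)<\alpha'/2$, and $\mu$ is excluded. The other side is symmetric. $\square$

The bounds below hold at each $\Theta$ satisfying (5.1), and so also on average.

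*Cost.* If $\|E\|\le3\sqrt n$, then $\mathrm{gap}_k(X)\ge\sqrt\tau/(2M)$, and (A.2) gives $D\le64M^2c^2\|E'\|^2/\tau$. By (A.1) and (4.2),
$$
\mathrm{cost}\le\frac{1280M^2}{a-1}+\frac\tau n\,e^{-n/2}\le\varepsilon .
$$

*A good event.* Let $\mathcal E$ be the event that
$$
\lambda\ge3/4,\qquad w\ge N/2,\qquad\max(\|E\|,\|E'\|)\le3\sqrt n .
$$
Given $\lambda$, the variable $w/\lambda$ stochastically dominates $\chi^2_N$. The inequalities of Markov and Chebyshev, with $a\ge\sqrt N$ and $\tau\le LN$, give
$$
\Pr(\mathcal E^c)\le\frac8{a+2}+\frac{18}N+2e^{-n/2}\le\frac{C\sqrt N}\tau.\tag{A.7}
$$

*The numerator.* On $\mathcal E$, we have $c\le1$, so
$$
\mathrm{gap}_k(W)\ge\tfrac34\bigl(\sqrt\tau/M-12\sqrt n\bigr)\ge3\sqrt n .
$$
The negative logarithm of (4.4) has second derivative
$$
\frac1\lambda+\frac{n-p}{t^2}+\sum_{j\ne k}\Bigl\{\frac1{(t-s_j)^2}+\frac1{(t+s_j)^2}\Bigr\}.
$$
This is positive on $(s_{k+1},s_{k-1})$. For $|t-s_k|\le1$, it is at most $\frac43+\frac{n+p}{4n}<2$. Lemma A.1 with $b=1$ gives $|J^{\rm num}|\le2\ell$.

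*The denominator.* On $\mathcal E$, the function $\psi$ in (A.4) is convex. Define $b$ by
$$
\frac1b=2\sqrt{a+2w}+\frac2{1-\lambda}.
$$
If $|t-\lambda|\le b$, then $t\ge1/2$ and $1-t\ge(1-\lambda)/2$. Hence $\psi''(t)\le4a+8w+4/(1-\lambda)^2\le1/b^2$. By Lemma A.1, $J^{\rm den}$ lies within $2\ell/b$ of
$$
-2\psi'(\lambda)=\frac w{\lambda^2}-\frac N\lambda+\frac{2(a-1)}\lambda-\frac2{1-\lambda}.
$$
Let $R=\max\{|\tau'-\tau|:\tau'\in J^{\rm den}\}$. On $\mathcal E$,
$$
R\le\Bigl|\frac w{\lambda^2}-\frac N\lambda-\tau\Bigr|+C\Bigl(a+\sqrt w+\frac1{1-\lambda}\Bigr).
$$
By (4.2) and (A.5), $\mathbb E[R\,\mathbf 1_{\mathcal E}]\le C(a+\sqrt N+\sqrt\tau)$.

*The ratio.* On $\{\tau'\ge\tau/2\}$, the function $\min(1,\delta'^2/\tau')$ is Lipschitz with constant $\sqrt{8/\tau}$ in $\delta'$ and constant $2/\tau$ in $\tau'$. So if $R\le\tau/2$, then
$$
|I|\le\sqrt{8/\tau}\;|J^{\rm num}|+4R/\tau .
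$$
If $R>\tau/2$, the same bound holds because $|I|\le1$. Combining this with (A.7) and $\tau\le LN$,
$$
\mathbb E|I|\le C\,\frac{a+\sqrt N+\sqrt\tau}\tau\le C\,\frac{\sqrt N+1/\varepsilon}\tau.\qquad\square
$$

#### Proof of Theorem 5.1(iii)

We first bound $c$ in terms of the cost. We have $\Pi_ZX^{(1)}=0$ and $\Pi_{Z_k(X)}X^{(1)}=c\,\Pi_{Z_k(X)}E'$. So (2.5) gives
$$
c^2\|\Pi_{Z_k(X)}E'\|_F^2\le8\|X^{(1)}\|^2D .
$$
The squared norm on the left is $\chi^2_{n+p-2}$. With probability at least $1/2$, it is at least $n/2$ and also $\|X^{(1)}\|\le2\sqrt\tau+3c\sqrt n$. Hence
$$
\varepsilon\ge\mathrm{cost}\ge\frac{c^2}{32(8+18c^2n/\tau)}\ge\frac{\min(c^2,\tau/n)}{832}.
$$
Since $\tau/n\ge K>832$ and $\varepsilon\le1$, it follows that $c^2\le832\,\varepsilon$.

Apply Theorem 3.2 with $t=\eta$, and intersect with $\mathcal G$. With probability at least $7\eta$,
$$
|I|\ge\frac1{8M^2}\min\Bigl\{1,\ \frac{\eta\sqrt{n-1}}{832\,\varepsilon\tau}\Bigr\}.
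$$
Together with part (i), this proves the claim. $\square$

#### Proof of Proposition 5.2

Let $Z_0=Z_1(X)=u_0v_0^\top$. Decompose $\Theta=\delta_0Z_0+\Theta_\perp+B$, where
$$
\delta_0=\langle Z_0,\Theta\rangle,\qquad\Theta_\perp=(I_n-u_0u_0^\top)\Theta(I_p-v_0v_0^\top),\qquad B=\Pi_{Z_0}\Theta .
$$
As in the proof of Theorem 3.3, the reflection that changes the sign of $B$ preserves the law of $\Theta$ given $(X,Z)$. The cross term involving $B$ therefore has mean zero. So $\tau\cdot\mathrm{loss}=\overline{\mathbb E}\,\Gamma$, where
$$
\Gamma=\delta_0^2-\langle Z,\delta_0Z_0+\Theta_\perp\rangle^2-\langle Z,B\rangle^2\ge-\tau .
$$

Write $Z=uv^\top$, $x=\sin^2\angle(u,u_0)$ and $y=\sin^2\angle(v,v_0)$. Then
$$
1-D=(1-x)(1-y),\qquad D/2\le\max(x,y)\le D,\qquad|\langle Z,\Theta_\perp\rangle|\le\|\Theta_\perp\|\sqrt{xy}.
$$
It follows that $\Gamma\le(\delta_0^2+2|\delta_0|\,\|\Theta_\perp\|)D\le2\tau D$, which is the upper bound.

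For the lower bound, suppose that $\|E\|\le3\sqrt n$. Then
$$
\delta_0\ge s_1(X)-\|E\|\ge s_1(\Theta)-6\sqrt n,\qquad\|\Theta_\perp\|\le s_2(X)+\|E\|\le s_2(\Theta)+6\sqrt n .
$$
Hence $\gamma:=\delta_0-\|\Theta_\perp\|\ge\sqrt\tau/(2M)$. By the Cauchy–Schwarz inequality,
$$
\langle Z,\delta_0Z_0+\Theta_\perp\rangle^2\le(\delta_0-\gamma x)(\delta_0-\gamma y)\le\delta_0^2-\gamma^2D/2 .
$$
Also, $B=-\Pi_{Z_0}E$ is orthogonal to $Z_0$, and $\|B\|_F^2\le2\|E\|^2\le18n$. So $\langle Z,B\rangle^2\le18nD$, and
$$
\Gamma\ge\Bigl(\frac\tau{8M^2}-18n\Bigr)D\ge\frac{\tau D}{16M^2}.
$$
The complementary event has probability at most $e^{-n/2}$. On it we use $\Gamma\ge-\tau$ and $D\le1$. $\square$

#### Proof of Corollary 5.3

By Proposition 5.2, a loss of at most $\varepsilon$ implies
$$
\mathrm{cost}\le16M^2L(\varepsilon+2e^{-n/2})\le32M^2L\,\varepsilon\le1 .
$$
Parts (i) and (iii) of Theorem 5.1 give the lower bounds. Conversely, a cost of at most $\varepsilon$ implies a loss of at most $2\varepsilon/K\le\varepsilon$, so part (ii) gives the upper bound. $\square$
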